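# Noncooperative Coordination with Forward-Looking Agents via a Veto-Based Auction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trading auctions let $n$ self-interested agents agree on one of $m$ choices by broadcasting messages and settling in a secondary asset. Their guarantees assume that every agent is myopic. We propose the veto auction for consensus (VACo), in which any subset of the agents may plan ahead. Each agent deposits $h$ trading units, and the auction lasts exactly $m(nh+1)-1$ steps. Suppose that preferences are strict and increasing in the asset, and that the forward-looking agents have complete information. Then all subgame-perfect equilibria give the same outcome, which is budget balanced and Pareto optimal subject to the deposits. Under a palindromic order of play, a fully myopic group and a fully forward-looking group reach exactly the same outcome. For linear profits of bounded range, large enough deposits and evenly interleaved turns, either group maximizes welfare and shares the surplus equally, up to an error proportional to the trading unit. In that setting, an opening phase also removes the need to know the myopic agents' costs.

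## I. Introduction

Aircraft that approach a shared waypoint must agree on one arrival sequence, although they rank the sequences differently. For such problems, Im et al. [1] introduced the trading auction for consensus (TACo). Agents take turns broadcasting a choice, and a secondary asset, such as emission credits, compensates those who give way.

Three questions remain open in [1]. The good welfare and fairness seen in experiments have no proof. The termination bound is exponential. Most importantly, the agents are assumed to be myopic: none of them learns from the broadcasts or tries to steer later ones. This assumption matters. With at least three agents and three choices, patient forward-looking agents can end TACo at any choice in equilibrium, even one that is worst for all of them (Proposition 1).

Designing for equilibrium alone does not solve the problem. Some participants will run a simple prescribed rule, others will optimize against them, and the designer cannot tell which are which. The protocol should therefore work for every such division of the group.

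We propose the veto auction for consensus (VACo). At each step, one agent vetoes a pair consisting of a choice and its own compensation. A veto moves the choice toward elimination, and it also claims compensation should the choice survive.

This paper makes three contributions. Preferences are strict throughout.

1. **Optimality for every division.** For arbitrary preferences that increase in the asset, and completely informed forward-looking agents, we determine the unique equilibrium outcome. It is balanced and Pareto optimal subject to the deposits. Under a palindromic order it is the same when nobody plans ahead as when everybody does (Theorems 1 and 2).
2. **Welfare and fairness.** For linear profits of bounded range, sufficient deposits and evenly interleaved turns, we bound the welfare loss and determine how the surplus is shared (Theorems 3 and 4).
3. **Information and communication.** In the linear setting, an opening phase lets forward-looking agents who know only one another's preferences reach the same guarantees (Theorem 5). Under complete information, batching the vetoes brings equilibrium communication within logarithmic factors of the minimum for deterministic protocols with obedient agents (Theorem 6).

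## II. Related Work

TACo [1] guarantees termination for myopic agents. Its extension [2] adds a central overseer to handle limited asset reserves, and it also assumes that agents comply with the protocol.

The closest technique comes from voting by veto, in which voters take turns eliminating candidates and no transfers are made. Mueller [3] introduced this procedure. Its equilibrium winner is the sincere winner for the reversed order, a principle that goes back to Moulin [4]. Pavloff, Cazenave and Lang [5] treat palindromic orders and mixtures of sincere and strategic voters. The reversal formula in Theorem 1 comes from this line of work. Applying it directly to all combinations of a choice and a division of $nh$ units would take $m\binom{nh+n-1}{n-1}-1$ vetoes, which is exponential in $n$. What is new here is a form of veto that also determines the transfers, preserves reversal, and takes a number of steps linear in $n$.

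For linear profits, sharing the surplus above the average utility equally is classical. Dubins [6] supports it by cautious reporting, and Moulin [7] by strategic bidding. Multibidding [8] and Price & Choose [9] select an efficient choice in equilibrium. A bidding stage makes the latter share the surplus equally [9], [10]. The extension in [9] to nonlinear utilities treats two agents with additively separable preferences, and the transfer-free protocol of [11] also treats two agents. General subgame-perfect implementation [12] assumes that every agent plays an equilibrium.

To our knowledge, no earlier protocol combines polynomial length, optimality for all monotone preferences and all divisions of the group, and identical myopic and equilibrium outcomes with nearly equal shares.

## III. Coordination with Forward-Looking Agents

### A. Preferences and outcomes

There are $n\ge2$ agents and $m\ge2$ choices. The asset is traded in units of size $d>0$. Each agent deposits $h\ge0$ units, for a total of $Q=nh$.

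**Definition 1 (Deal and outcome).** A *deal* $(j,\ell)\in[m]\times\{0,\dots,Q\}$ for an agent means that choice $j$ is adopted and the agent is refunded $\ell$ units. Agent $i$ has a strict ranking $\prec_i$ of its deals, with $(j,\ell)\prec_i(j,\ell+1)$.

An *outcome* is a tuple $(j,\ell_1,\dots,\ell_n)$ with $\sum_i\ell_i\le Q$. It is *balanced* if the sum equals $Q$. It is *Pareto optimal* if no other outcome is weakly preferred by all agents.

The marginal value of the asset may depend on both the choice and the amount. The model of [1], with costs $C_{ij}$ and asset valuations $b_i>0$, is the following special case.

**Definition 2 (Linear profits).** Profits are *linear with range $R$* if agent $i$ ranks $(j,\ell)$ by the utility
$$v_{ij}+(\ell-h)d,\qquad v_{ij}=-C_{ij}/b_i,$$
and $|v_{ij}-v_{ik}|\le R$ for all $i,j,k$. Between deals of equal utility, the agent prefers the smaller choice index. Generic costs have no such ties.

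For linear profits we write
$$W_j=\sum_i v_{ij},\qquad a_i=\frac1m\sum_j v_{ij},\qquad S=\max_jW_j-\sum_ia_i,\qquad \rho=\lfloor R/d\rfloor+1 .$$
The welfare $W_j$ is minus the total cost, measured in the asset. The benchmark $a_i$ is the utility of a uniformly random choice, and $S$ is the surplus from coordinating.

### B. Forward-looking play in TACo

In TACo, agents select choices in cyclic order. Selecting $j$ adds a promise to pay $d$ to every other agent if $j$ is adopted. A cycle is declared when the table of net promises recurs with the same mover. The unit $d$ then shrinks and the record of past tables is cleared. The auction stops if every agent is nearly indifferent among the choices in the cycle.

To view this as a game, let a cycle with a single choice stop the auction automatically. For other cycles the test involves private profits, so the agents report its result simultaneously. As in [1], transfers are unlimited and there is no discounting. Never stopping is worse than any agreement.

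**Proposition 1 (TACo can end anywhere).** *Let $n,m\ge3$. For all linear profits and every choice $k$, this game has a subgame-perfect equilibrium that adopts $k$.*

## IV. Veto Auction for Consensus

### A. Key elements of VACo

1. **Order of play.** The auction has $T=m(Q+1)-1$ steps. A public sequence $\sigma\in[n]^T$ names the mover at each step. Agent $i$ has $T_i$ steps.
2. **Open choices.** A choice is *open* while it has received at most $Q$ vetoes from all agents together. The next veto closes it.
3. **Available deals.** A deal $(j,\ell)$ is *available* to agent $i$ if $j$ is open and agent $i$ has not vetoed that deal.

### B. Auction mechanism

> **Algorithm 1: Veto auction for consensus**
>
> 1. Every agent deposits $h$ units.
> 2. For $s=1,\dots,T$, agent $\sigma_s$ broadcasts a veto of one of its available deals.
> 3. Adopt the only open choice $j^\star$.
> 4. Refund to each agent $i$ the smallest $\ell_i$ such that it has not vetoed $(j^\star,\ell_i)$. Retire any remaining units.

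An agent has $Q+1$ deals on each choice, so it can always cast a veto on any open choice. After $T$ steps exactly one choice is open, and it carries $Q$ vetoes. Agent $i$ has cast at least $\ell_i$ of them, so the deposits always cover the refunds.

**Definition 3 (Myopic and forward-looking agents).** A *myopic* agent always vetoes its worst available deal. The other agents form the set $\Phi$ of *forward-looking* agents, who may use any history-dependent strategy. An *equilibrium* is a subgame-perfect equilibrium among the agents in $\Phi$. Except in Section V-D, the set $\Phi$ and all rankings are common knowledge among them.

**Example 1.** Take the running example of [1]. The choices are A and B, the costs are $(10,4)$ and $(7,9)$, and the valuations are $0.8$ and $1.2$. Let $d=3$ and $h=1$. Writing A0 for the deal $(\mathrm A,0)$, the rankings from worst to best are:

- Agent 1: A0, A1, A2, B0, B1, B2.
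- Agent 2: B0, A0, B1, A1, B2, A2.

| Step | Agent | $\Phi=\emptyset$ | $\Phi=\{1,2\}$ | $\Phi=\{2\}$ |
|---|---|---|---|---|
| 1 | 1 | A0 | B0 | A0 |
| 2 | 2 | B0 | A0 | B1 |
| 3 | 1 | A1 | A1 | A1 |
| 4 | 2 | A0 | B0 | B0 |
| 5 | 1 | B0 | A0 | A2 |
| Outcome | | (B, 1, 1) | (B, 1, 1) | (B, 0, 2) |

Two forward-looking agents cast the myopic vetoes in reverse. When only agent 2 plans ahead, it leaves agent 1 to close A and claims both units.

### C. Properties of VACo

Every agent can compute the outcome from the broadcasts, and the duration is known in advance. No agent loses more than its deposit, so limited reserves need no overseer. A myopic agent needs no knowledge of the others. For $h=0$, VACo is ordinary voting by veto.

**Remark 1 (Scope).** Units can be retired off the equilibrium path, although the auction never runs a deficit. VACo is not strategy-proof, as Example 1 shows. We also make no privacy claim, because vetoes reveal rankings.

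## V. Equilibrium Analysis of VACo

We first show that every equilibrium ends where myopic play would end under a rearranged order. We then derive optimality and fairness from properties of myopic play. The proofs are in the Appendix.

### A. Reduction to myopic play

Regard a deal of agent $i$ as a triple $(i,j,\ell)$, and let $E_j$ be the set of triples with choice $j$.

**Definition 4 (State).** A *state* is a set $F$ of triples such that, for each $j$, either $E_j\subseteq F$ or $|F\cap E_j|\le Q$. Its *rank* is
$$r(F)=\sum_j\min\{|F\cap E_j|,\,Q+1\}.$$

After $s$ steps, the unavailable deals form a state of rank $s$. A veto $e\notin F$ leads to the smallest state containing $F$ and $e$, denoted $F\vee e$. The definition gives
$$r(F\vee e)=r(F)+1,\qquad F\subsetneq F'\ \Longrightarrow\ r(F)<r(F'). \tag{1}$$

Let $e_i(F)$ be agent $i$'s worst deal outside $F$. In a terminal state $Z$, which has rank $T$, agent $i$ receives the deal $e_i(Z)$. A myopic step is the map $g_i(F)=F\vee e_i(F)$. For a sequence $\pi$ of agents, let $G_\pi(F)$ be the result of the *myopic run* from $F$ in the order $\pi$.

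**Lemma 1 (Monotonicity).** *If $F\subseteq F'$ are states of rank less than $T$, then $g_i(F)\subseteq g_i(F')$.*

It follows that the best veto before a myopic run has the same effect as a myopic veto after it.

**Lemma 2 (Value of an early veto).** *Let $r(F)+|\pi|=T-1$ and $K=G_\pi(F)$. The veto $e=e_i(K)$ is available in $F$ and gives $G_\pi(F\vee e)=g_i(K)$. Agent $i$ strictly prefers $g_i(K)$ to every other state of the form $G_\pi(F\vee e')$ with $e'\notin F$.*

For a sequence $\tau$, let $\tau^\Phi$ list the steps of the myopic agents in their original order, followed by the steps of the forward-looking agents in reverse order.

**Theorem 1 (Equilibrium outcome).** *Fix any $\Phi$ and any history with state $F$ and remaining order $\tau$. Every equilibrium leads from this history to $G_{\tau^\Phi}(F)$. In particular, the auction ends in $G_{\sigma^\Phi}(\emptyset)$. If $\sigma$ is a palindrome, then $\Phi=\emptyset$ and $\Phi=[n]$ give the same choice and the same refunds.*

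### B. Optimality of the outcome

In a myopic run from the empty state, let $L_{ij}$ be the number of vetoes that agent $i$ has cast on choice $j$ so far.

**Lemma 3 (Veto counts).** *These vetoes are $(j,0),\dots,(j,L_{ij}-1)$. Agent $i$ ranks each of them strictly below every deal still available to it.*

A closed choice therefore comes with a certificate: compensating everyone for adopting it would take more than $Q$ units.

**Theorem 2 (Pareto optimality and security).** *For every order, every $\Phi$ and all rankings as in Definition 1:*

*(a) The equilibrium outcome is balanced and Pareto optimal.*

*(b) Agent $i$ receives at least its $(T_i+1)$-th worst deal. Myopic play secures this against arbitrary behavior of the others, and no strategy secures more.*

Part (b) makes myopic play the maximin strategy for an agent that knows nothing about the others. For linear profits, the certificate also bounds welfare. Let $u_i$ be agent $i$'s final utility.

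**Theorem 3 (Welfare).** *Let profits be linear with range $R$. Suppose that $hd\ge R$ and $T_i\ge mh$ for all $i$. For every $\Phi$, the equilibrium outcome satisfies*
$$W_{j^\star}\ge\max_jW_j-(n-1)d,\qquad u_i>a_i-d\quad\text{for all } i .$$

The cyclic order has $T_i\ge mh$. Hence $nm\lceil R/d\rceil+m-1$ steps suffice for a welfare loss below $d$ per agent.

### C. Division of the surplus

With larger deposits, every choice stays open until late in a myopic run.

**Lemma 4 (Choices close late).** *Consider a myopic run of $T$ steps from the empty state, with linear profits of range $R$ and all $T_i\ge mh$. Just before the first choice closes, at most $\Lambda=(m-1)(n\rho+1)$ steps remain, and $L_{ij}\ge h-(n+1)\rho$ for all $i,j$.*

The surplus goes to the agents who move in these last steps.

**Definition 5 (Fair order).** For $\gamma\in(0,1]$, an order is *$\gamma$-fair* if all $T_i\ge mh$ and, in every initial segment and every final segment, the agents' step counts satisfy $N_i\ge\gamma N_{i'}-3$ for all $i,i'$.

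The cyclic order is $1$-fair. For even $h$, the proof of Theorem 6 constructs a palindromic $1$-fair order.

**Theorem 4 (Fairness).** *Let profits be linear with range $R$, let $h>(n+1)\rho$, and let the order be $\gamma$-fair. Put $\eta=(5+2\ln m)d$. Let $A=\Phi$ if $\Phi\neq\emptyset$, and $A=[n]$ otherwise. In equilibrium,*
$$u_i-a_i\ge\gamma\,(u_{i'}-a_{i'})-\eta\quad(i,i'\in A),\qquad |u_i-a_i|\le\eta\quad(i\notin A).$$
*In particular, if $\gamma=1$ and $\Phi\in\{\emptyset,[n]\}$, then $|u_i-a_i-S/n|\le\eta+d$ for all $i$.*

For $1$-fair orders, the first-mover advantage thus vanishes with $d$. In a mixed group, the forward-looking agents share the surplus and the myopic agents keep their benchmarks.

**Remark 2 (Foresight must pay).** No comparable protocol can deny the surplus to a lone informed agent. Suppose that, for all linear profits of range $(n-1)R+2\varepsilon$, prescribed play is balanced, loses at most $\varepsilon$ in welfare, and gives each agent at least $a_i-\varepsilon$. Let $k$ be an optimal choice, and let agent 1 act as if
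$$v_{1j}=2\varepsilon\,\mathbf 1[j=k]-\sum_{i>1}v_{ij}.$$
The protocol must adopt $k$, and the apparent surplus is below $2\varepsilon$. The other agents therefore gain less than $3\varepsilon$ in total, and agent 1 gains more than $S-3\varepsilon$.

### D. Private costs

Forward-looking agents can learn the myopic agents' rankings from the broadcasts. Put $w=m(\rho+1)$ and add an *opening rule*: in its first $w$ steps, an agent may veto only deals with refund below $w$. Myopic agents obey this rule automatically.

Now let only $\Phi$ and its members' rankings be common knowledge within $\Phi$. Beliefs about the other agents' costs are arbitrary. An equilibrium is a sequentially rational strategy profile whose beliefs are supported on costs consistent with the observed vetoes.

**Theorem 5 (Unknown costs of myopic agents).** *Let profits be linear with known range $R$. Use the cyclic order, the opening rule and $h\ge(n+1)\rho+w$. An equilibrium exists, and for each cost matrix its outcome is the same for all equilibria and all beliefs. This outcome is balanced and Pareto optimal, and it satisfies the bounds of Theorems 3 and 4 with $\gamma=1$.*

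In particular, a single forward-looking agent needs no advance knowledge of anyone's costs beyond their range.

**Remark 3 (Some knowledge is necessary).** The argument of Myerson and Satterthwaite [14] rules out an extension to mutually uninformed forward-looking agents. Let $n=m=2$ and $v_i=(x_i/2,-x_i/2)$. Independently, let $x_i=3$ with probability $0.9$ and $x_i=-1$ otherwise. The expected surplus is $2.62$.

Suppose that a Bayesian equilibrium always selects the best choice, and that every type can secure $a_i-0.1$. Type $3$ can imitate type $-1$, so it earns at least $4(0.9-0.5)=1.6$ more than that type. The expected gains then total at least $2(0.9\cdot1.6-0.1)=2.68$, which requires a subsidy.

### E. Communication

Consecutive steps of one agent can be merged into a single broadcast without changing the game.

**Theorem 6 (Nearly optimal communication).**

*(a) For even $h\ge2$ and $\gamma<1$, there is a palindromic $\gamma$-fair order with $O(n\log T/(1-\gamma))$ broadcasts. For every $\Phi$, some complete-information equilibrium uses $O(nm\log^2T/(1-\gamma))$ bits in total.*

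*(b) Let $d\le R/20$. Any deterministic broadcast protocol that loses at most $nd$ in welfare, for all linear profits of range $R$, needs at least $(m-1)(0.6n-1)$ bits in the worst case. This holds even if all agents obey it.*

Theorem 4 allows $T=O(n^2m\rho)$. For fixed $\gamma$, the two bounds therefore differ by a factor $O(\log^2(nm\rho))$.

## VI. Conclusion

VACo reaches a balanced, Pareto optimal agreement in a known number of steps, whichever informed agents plan ahead. With a palindromic order, a group that knows everything and optimizes reaches the same agreement as a group that knows nothing and acts cautiously.

Two questions remain open. One is whether the budget can also be balanced off the equilibrium path. The other is whether TACo itself becomes efficient for forward-looking agents once it is given a deadline.

## Appendix: Proofs of Main Results

**Proof of Proposition 1.** We follow the idea of Shaked's three-player bargaining example (see [13]). Agents always report that the test fails, so no single report matters. Their selections follow a current plan. In the initial plan everyone selects $k$, which stops the auction at $k$.

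If agent $i$ departs from the plan without stopping the auction, a new plan begins with the next agent. For $M$ rounds, agent $i$ selects $k$, and every other agent selects a choice different from both $k$ and the preceding selection. Afterwards everyone selects $k$, and the auction stops at $k$ within two more rounds.

During the $M$ rounds only agent $i$ selects $k$. No cycle lies wholly inside these rounds, so the unit shrinks at most once during them. As $M\to\infty$, agent $i$'s payoff tends to $-\infty$ and all other payoffs tend to $+\infty$. Choose $M$ so that agent $i$ gets less than under the abandoned plan, and the next agent gets more than it could by stopping the auction immediately.

A selection can stop the auction only if it repeats the preceding $n-1\ge2$ selections. After the first step of a plan, two equal consecutive selections occur only in its final phase, where repeating them is prescribed. Hence a departure that stops the auction yields less than the current plan promises. Every other departure lowers the promise to the deviator, and infinitely many departures yield no agreement. No deviation is profitable at any history. ∎

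**Proof of Lemma 1.** If $e_i(F)\in F'$, then $g_i(F)\subseteq F'\subseteq g_i(F')$. Otherwise $e_i(F)$ is also the worst deal outside $F'$. Then $g_i(F')$ is a state containing $F$ and $e_i(F)$, so it contains $g_i(F)$. ∎

**Proof of Lemma 2.** For $e'\notin F$, put $Z=G_\pi(F\vee e')$. This state is terminal, and $Z\supseteq K$ by Lemma 1.

If $e_i(K)\in Z$, then $Z\supseteq g_i(K)$. Both states have rank $T$, so they are equal by (1). This case occurs for $e'=e_i(K)$, which is available because $F\subseteq K$.

If $e_i(K)\notin Z$, then agent $i$'s final deal is $e_i(Z)=e_i(K)$. This is strictly worse than $e_i(g_i(K))$. ∎

**Proof of Theorem 1.** The game is finite, so an equilibrium exists. We use induction on the length of $\tau$. The claim is trivial for the empty order. Let $\tau=(i,\tau')$ and $\pi=(\tau')^\Phi$. By induction, a veto $e$ leads to $G_\pi(F\vee e)$ in every equilibrium.

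If $i\notin\Phi$, the auction ends in $G_\pi(g_i(F))$, and $\tau^\Phi=(i,\pi)$. If $i\in\Phi$, Lemma 2 shows that every optimal veto leads to $g_i(G_\pi(F))$, and $\tau^\Phi=(\pi,i)$. This proves the formula.

Finally, $\sigma^\emptyset=\sigma$, while $\sigma^{[n]}$ is the reverse of $\sigma$. These agree for a palindrome. ∎

**Proof of Lemma 3.** On an open choice, an agent's worst available deal is the one with the smallest refund it has not vetoed. This gives the first claim. Each veto was the agent's worst available deal when cast, and the set of available deals only shrinks. This gives the second. ∎

**Proof of Theorem 2.** By Theorem 1, the outcome is that of a myopic run in which agent $i$ has $T_i$ steps. At its end,
$$\ell_i=L_{ij^\star},\qquad \sum_iL_{ij^\star}=Q,\qquad \sum_iL_{ij}=Q+1\quad(j\ne j^\star). \tag{2}$$

(a) The outcome is balanced by (2). Suppose that all agents weakly prefer $(j,\ell'_1,\dots,\ell'_n)$. Lemma 3 gives $\ell'_i\ge L_{ij}$ for every $i$. Since $\sum_i\ell'_i\le Q$, (2) forces $j=j^\star$ and $\ell'_i=\ell_i$ for all $i$.

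(b) Whatever the others do, a myopic agent's $T_i$ vetoes are distinct deals that it ranks below its final deal. This proves the guarantee for myopic play. Applied to the run above, it also proves the equilibrium bound.

For the converse, let $c_j$ of agent $i$'s $T_i+1$ worst deals involve choice $j$. These deals are $(j,0),\dots,(j,c_j-1)$. Give choice $j$ the quota $Q+1-c_j$. The quotas sum to $T-T_i$, the number of steps of the other agents. Let those agents, whenever possible, cast a veto on an open choice on which they have not yet met the quota.

If they never met the quota of $j^\star$, each of their $T-T_i$ vetoes would have counted toward a quota. All quotas would then be met, a contradiction. So agent $i$ casts at most $c_{j^\star}-1$ vetoes on $j^\star$, and receives one of its $T_i+1$ worst deals. ∎

**Proof of Theorem 3.** Let $c_{ij}$ be the number of deals on choice $j$ that agent $i$ ranks weakly below its final deal. Theorem 2(b) gives $\sum_jc_{ij}\ge mh+1$. Thus $c_{ij}\ge h+1$ for some $j$, and $u_i\ge v_{ij}\ge v_{ik}-hd$ for every $k$. It follows that
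$$c_{ik}\le\frac{u_i-v_{ik}}{d}+h+1\qquad\text{for all } k. \tag{3}$$
Indeed, the right side is positive, and if $c_{ik}\ge1$ then the deal $(k,c_{ik}-1)$ has utility at most $u_i$.

Summing (3) over $k$ gives $mh+1\le m(u_i-a_i)/d+m(h+1)$, so $u_i>a_i-d$.

Now fix $k\neq j^\star$ and sum (3) over $i$. We have $c_{ik}\ge L_{ik}$ by Lemma 3, and $\sum_iu_i=W_{j^\star}$ by balance. Hence (2) gives
$$Q+1\le (W_{j^\star}-W_k)/d+Q+n,$$
which is the welfare bound. ∎

**Proof of Lemma 4.** Put $x_{ij}=v_{ij}+(L_{ij}-h)d$. By Lemma 3, at every moment,
$$x_{ij}-d\le x_{ik}\qquad\text{whenever } L_{ij}\ge1\text{ and } k\text{ is open}. \tag{4}$$
While all choices are open, this implies $L_{ij}-L_{ik}\le\rho$ for all $i,j,k$.

Just before the first closure, one choice has $Q$ vetoes, so each of the others has at least $Q-n\rho$. The number of remaining steps is at most $T-mQ+(m-1)n\rho=\Lambda$.

Agent $i$ has therefore cast at least $mh-\Lambda>m(h-n\rho-1)$ vetoes. Its largest count is at least $h-n\rho$, and each of its other counts is smaller by at most $\rho$. ∎

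**Proof of Theorem 4.** Consider the myopic run in the order $\pi=\sigma^\Phi$. Let $p_s$ be the number of open choices before step $s$. Let $\bar x_i$ be the mean of $x_{ij}$ over the open choices. It starts at $a_i-hd$ and ends at $u_i$.

Split each step into casting the veto and removing the choice that it closes, if any. Casting raises the mover's mean by $d/p_s$ and leaves the other means unchanged.

From the first closure on, all counts are positive by Lemma 4. Apply (4) before and after a closing veto. It shows that each agent's $p_s$ values $x_{ij}$, including that of the closing choice, lie within $d$ of one another. Removing one of them changes the mean by at most $d/p_s$. All removals together change it by at most $d\sum_{p=2}^m1/p\le d\ln m$.

Define
$$\omega_s=d\Big(\frac1{p_s}-\frac1m\Big),\qquad z_i=\sum_{s:\,\pi_s=i}\omega_s .$$
Then $u_i-a_i$ differs from $z_i+(T_i/m-h)d$ by at most $d\ln m$. Since $T=nmh+m-1$ and every agent has at least $mh$ steps, $0\le T_i/m-h<1$. Therefore
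$$|u_i-a_i-z_i|\le(1+\ln m)d. \tag{5}$$

The weights $\omega_s$ are nondecreasing and lie in $[0,d]$. By Lemma 4 they vanish outside the last $\Lambda\le mh$ steps. If $\Phi=\emptyset$, every final segment of these steps is a final segment of $\sigma$. Otherwise these steps all belong to $\Phi$, and every final segment of them consists of the steps of $\Phi$ in an initial segment of $\sigma$.

In both cases $z_i=0$ for $i\notin A$. For $i,i'\in A$, let $N_i(s)$ count agent $i$'s steps in $\pi$ from step $s$ on, and put $\omega_0=0$. Summation by parts and $\gamma$-fairness give
$$z_i-\gamma z_{i'}=\sum_s(\omega_s-\omega_{s-1})\big(N_i(s)-\gamma N_{i'}(s)\big)\ge-3d .$$
Together with (5), this proves both inequalities.

In the last claim $A=[n]$, so any two gains $u_i-a_i$ differ by at most $\eta$. By Theorem 3, their mean is within $d$ of $S/n$. ∎

**Proof of Theorem 5.** The opening has $nw\le Q$ steps, so no choice closes during it.

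*The opening reveals every myopic ranking.* A myopic agent $i$ broadcasts its $w$ worst deals in order. Its counts differ by at most $\rho$, so after $m\rho$ of its steps all of them are positive. Fix the counts $L_{ij}$ at that moment. Lemma 3 gives $(j,L_{ij}-1)\prec_i(k,L_{ik})$ for all $j,k$.

A linear ranking is unchanged when the same number of units is added to both deals. The remaining deals are therefore ranked in successive layers $\{(j,L_{ij}+t):j\in[m]\}$ for $t=0,1,\dots$, omitting refunds above $Q$. All layers order the choices in the same way. The next $m$ vetoes reveal this order, and with it the entire ranking.

The induction in Theorem 1 thus applies after the opening. If the opening ends in state $F$ and the remaining order is $\tau$, every equilibrium ends in $G_{\tau^\Phi}(F)$.

*The result does not depend on $F$.* Consider the reference run in which all agents are myopic, first in the opening and then in the order $\tau^\Phi$. Let $K$ be its state just before the first closure. Let $\pi'$ be the part of $\tau^\Phi$ played by then, with $s_i$ steps of agent $i$. Then $K$ consists of the $w+s_i$ worst deals of each agent $i$.

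By Lemma 4, $K$ contains every deal with refund below $w$. So $F\subseteq K$, and $F$ contains exactly $w$ deals of each agent. Run $\pi'$ myopically from $F$. Whenever agent $i$ moves, it has vetoed fewer than $w+s_i$ deals, so its next veto lies in $K$. The run stays inside $K$, and it reaches $K$ by (1). From there it coincides with the reference run.

Any legal opening play, followed by backward induction, is therefore an equilibrium. Every equilibrium has the outcome of the reference run.

The proofs of Theorems 2(a) and 3 apply to this myopic run unchanged. So does the proof of Theorem 4, because $\tau$ is cyclic and gives each agent at least $mh-w\ge\Lambda$ steps. ∎

**Proof of Theorem 6.** (a) Let $t=\lfloor T/(2n)\rfloor$. Since $h$ is even, $2t\ge mh$. The first part of the order consists of rounds. If every agent has had $P$ steps, the next round gives each agent in turn
$$\min\big\{t-P,\ \max\{1,\lfloor(1-\gamma)P\rfloor\}\big\}$$
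consecutive steps. The first part ends when $P=t$. The middle part is a palindrome of length $T-2nt<2n$ in which nobody appears more than twice. The last part is the mirror image of the first.

In any initial segment, all step counts lie in $[P',(2-\gamma)P'+3]$ for some $P'\ge0$. Since $\gamma(2-\gamma)\le1$, we get $N_i\ge\gamma N_{i'}-3$. Final segments follow by symmetry. This argument also covers $\gamma=1$.

For $\gamma<1$, every round except the first and the last multiplies $P$ by at least $1+(1-\gamma)/2$. This gives the bound on the number of broadcasts.

For the bit count, let forward-looking agents use the veto $e=e_i(K)$ of Lemma 2. Casting $e$ early does not change the other vetoes in the predicted myopic run. To see this, suppose that the run passes from $F'$ to $F'\vee e'\subseteq K$. If $e'\in F'\vee e$, then (1) gives $F'\vee e'=F'\vee e$, contradicting $e\notin K$. So $e'$ is still the mover's worst available deal in $F'\vee e$.

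Each step therefore casts the same veto as the corresponding step of the myopic run in the order $\sigma^\Phi$. Consecutive steps of one agent stay consecutive in that order. By Lemma 3, each broadcast vetoes one interval of refunds per choice, which takes $O(m\log T)$ bits.

(b) We use the standard rectangle argument. Scale so that $R=1$, and fix $v_{i1}=\tfrac12+2d$ for all $i$. Let the other entries range over $[0,1]$. The inputs with $W_j\le n/2$ for all $j\ge2$ have volume $2^{-(m-1)}$. On them the protocol must adopt choice 1.

The inputs that produce a given transcript form a product set across agents. Suppose that the transcript adopts choice 1, and let $\mu_{ij}$ be the supremum of $v_{ij}$ on this set. The welfare guarantee implies
$$\sum_i\mu_{ij}\le n\big(\tfrac12+3d\big)\le0.65\,n\qquad(j\ge2).$$
By the arithmetic–geometric mean inequality, the set lies in a box of volume at most $0.65^{\,n(m-1)}$. Hence there are at least $(0.65^{-n}/2)^{m-1}$ transcripts. Since $\log_2(1/0.65)>0.6$, the bound follows. ∎
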